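\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\idc}[1]{\mathbf 1_{\{#1\}}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\bt}{\mathbf t}

\title{Quickest detection in a linearly coupled system\\ with few rounds of communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work determines how much communication is needed to detect the first of $N$ change points in a linearly coupled system of sensors. The system is the mean-reverting example of Zhang, Hadjiliadis, Sch\"afer and Poor with equal signal strengths, and performance is measured by their Kullback--Leibler criteria. When all observations are available in one place, the optimal delay at false alarm level $\gamma$ is $\log\gamma+O(1)$. Here the sensors may pool their data at most $M$ times. For fixed $N\ge2$ and $M$, it is proved that the optimal delay as $\gamma\to\infty$ depends on the parity of $N$. It is asymptotic to an explicit multiple of $\log\gamma$ if $N=2$ or $N$ is odd, it is of order $\gamma^{1/(M+2)}$ if $N=4$, and it is of order $\sqrt\gamma$ if $N\ge6$ is even. The first-order delay is also found for $M=\gamma^{\mu}$ with any $\mu>0$. In particular, for even $N$ the centralized delay is attained to first order if and only if $\mu\ge1/4$.
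\end{abstract}

\section{Introduction}

Suppose that $N$ sensors observe noise, that a signal reaches each of them at its own unknown time, and that an alarm should follow the first of these times as quickly as possible. For independent Brownian sensors, Hadjiliadis, Zhang and Poor \cite{HZP} showed that the minimum of $N$ cumulative sum (CUSUM) rules is optimal up to an additive constant. That rule is a \emph{one-shot} scheme: each sensor uses only its own data and stays silent until it raises the alarm. Zhang, Rodosthenous and Hadjiliadis \cite{ZRH} proved the same for correlated noises.

Zhang, Hadjiliadis, Sch\"afer and Poor \cite{ZHSP} extended the optimality of the $N$-CUSUM rule to sensors coupled through their drifts. Their basic example is
\begin{equation}\label{model}
dZ^{(i)}_t=-r\,\idc{t>\tau_i}\Big(\sum_{j=1}^N Z^{(j)}_t\Big)dt+dw^{(i)}_t,\qquad i=1,\dots,N.
\end{equation}
For this system they place the optimal Kullback--Leibler delay between $\log\gamma-1+o(1)$ and $\log\gamma+\log N-1+o(1)$, where $\gamma$ is the false alarm level. However, each of their CUSUM statistics needs a continuous record of all the sensors. It is natural to ask whether their theorem can be strengthened to give a one-shot rule as in \cite{HZP,ZRH}, or at least a rule that seldom communicates.

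We show that it cannot, and we compute the loss for \eqref{model} with $r>0$ and fixed $N\ge2$. The sensors may pool their entire records $M$ times, the alarm included, at moments of their choice. For fixed $M$ the optimal delay behaves as follows as $\gamma\to\infty$.
\begin{center}
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{c|c|c|c|c}
$N=2$&$N=3$&$N=4$&odd $N\ge5$&even $N\ge6$\\\hline
$\sim2\log\gamma$&$\sim\dfrac{4\log\gamma}{15-8\sqrt3}$&$\asymp\gamma^{1/(M+2)}$&$\sim\dfrac{\log\gamma}{2\rho_N}$&$\asymp\sqrt\gamma$
\end{tabular}
\end{center}
The constant $\rho_N$ is given in \eqref{rho}. It is zero for even $N$ and asymptotic to $N^{-3}$ along odd $N$. Thus five sensors need a delay of about $85\log\gamma$, while six need order $\sqrt\gamma$. For even $N\ge4$, order $\log\gamma$ rounds are necessary and sufficient for a logarithmic delay. For every $N\ge2$, $\gamma^\mu$ rounds recover the first-order delay of \cite{ZHSP} exactly when $\mu\ge\frac14-\frac12\rho_N$.

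Two facts produce the table. First, when exactly half of the sensors have changed, each sensor receives only a finite amount of information about the change, however long it watches. The sensors must then be ready to raise an alarm whenever the sum of their observations might be near zero. Second, up to a constant factor, the best way for silent sensors to certify that this sum stays away from zero is for all of them to keep the same sign. They do so until time $t$ with probability of order $t^{-N/2}$, while the signal energy grows like $t^2$. This makes $N=4$ critical. We prove the second fact for arbitrary history-dependent rules by a backward induction with the Pr\'ekopa--Leindler inequality.

Decentralized detection with independent sensors is well developed; see Mei \cite{Mei} and, for the Kullback--Leibler criterion, Fellouris and Moustakides \cite{FM}. Dependent sensors are treated in \cite{FS} with full communication and in \cite{CFT} under a sampling constraint. We know of no earlier bound on the number of messages needed in the systems of \cite{ZHSP}. Several of our tools have precedents. The changes of measure follow Lai \cite{Lai} and Moustakides \cite{Mou}. Linear feedback that leaves one observer with a Brownian motion is familiar from insider trading models \cite{FWY}. Local safe sets with a constrained Minkowski sum, and rounds that divide the remaining slack among sensors, come from distributed monitoring \cite{CMY,Ker}. The communication cost of the returns of a random walk to zero appears in \cite{LRV}.

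The problem is formulated in \S2. In \S3 we analyze one-shot rules and derive the lower bounds. In \S4 we construct two rules and estimate their performance. The main theorems are in \S5, and four lemmas are proved in the appendix. Throughout, $c$ and $C$ are positive constants that depend only on $N$ unless indicated otherwise, and the delay parameter $D$ exceeds a constant depending on $N$. We write $f\sim g$ if $f/g\to1$, and $f\asymp g$ if $f/g$ stays between two positive constants.

\section{Mathematical formulation}

Let $Z=(Z^{(1)},\dots,Z^{(N)})$ be the coordinate process on the continuous paths starting at $0$. Let $\{\cB_t\}$ be its natural filtration and $\{\cG^{(i)}_t\}$ that of $Z^{(i)}$. For $\bt=(\tau_1,\dots,\tau_N)\in[0,\infty]^N$, let $P_\bt$ be the law of \eqref{model}, where the $w^{(i)}$ are independent standard Brownian motions. Write $\tilde\tau=\min_i\tau_i$, and let $P_\infty$ be Wiener measure. Put
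\[
S_t=\sum_jZ^{(j)}_t,\qquad A_t=\frac{r^2}2\int_0^tS_v^2\,dv.
\]
We call $A$ the energy. The problem of \cite{ZHSP} is to minimize
\begin{equation}\label{J}
J(T)=\sup_{\bt:\,\tilde\tau<\infty}\operatorname{ess\,sup}E_\bt\{(A_T-A_{\tilde\tau})^+\mid\cB_{\tilde\tau}\}
\quad\text{subject to}\quad E_\infty A_T\ge\gamma.
\end{equation}
Brownian scaling changes $r$ and preserves the energy, so we take $r=1$. By It\^o's formula,
\begin{equation}\label{fourth}
E_\infty S_T^4=12N\,E_\infty A_T
\end{equation}
whenever $T$ is bounded or $S$ is bounded on $[0,T]$.

Given a path $\omega$ and a finite $t\le T(\omega)$, the \emph{continuation} of $T$ at $t$ is the stopping time $x\mapsto T(\omega\oplus_tx)-t$. Here $\omega\oplus_tx$ follows $\omega$ until $t$ and has increments $x$ afterwards.

\begin{definition}
A stopping time is \emph{one-shot} if it equals $\min_iT_i$, where $T_i$ is a $\{\cG^{(i)}_t\}$-stopping time. It is an \emph{$M$-round rule} if it is the last of stopping times $0=\sigma_0\le\dots\le\sigma_M$ such that, for each $m$ and each path with $\sigma_{m-1}<\infty$, the continuation of $\sigma_m$ at $\sigma_{m-1}$ is one-shot. The infimum in \eqref{J} over $M$-round rules is denoted by $\cD_N(\gamma,M)$.
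\end{definition}

In words, any sensor may call for an exchange, at which all data become common knowledge. Rounds may have length zero, so the alarm may come at any of the $M$ exchanges. The definition covers every nonrandomized protocol with fewer than $M$ messages before the alarm, whatever their size, the feedback and the fusion rule. Note that the continuation of a one-shot rule at any time before it stops is again one-shot.

To describe continuations we allow an \emph{offset} $s$, meaning that $S_t=s+\sum_jZ^{(j)}_t$ is used in the drift and in $A$. The resulting law is $P^s_\bt$. Given $\cB_\sigma$, the increments after a finite stopping time $\sigma$ have law $P^{S_\sigma}_{(\bt-\sigma)^+}$. For nonempty $\cK\subset\{1,\dots,N\}$ put
\[
u_i(t)=-\int_0^tS_v\,dZ^{(i)}_v-A_t,\qquad L^\cK_t=\exp\sum_{i\in\cK}u_i(t).
\]
The drifts grow linearly, so $L^\cK$ is a $P_\infty$-martingale \cite[Corollary 3.5.16]{KS}. It is the likelihood ratio of a change at time $0$ in the sensors of $\cK$. Call $T$ \emph{$(s,D)$-admissible} if, with offset $s$,
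\begin{equation}\label{adm}
E_\infty\Big\{\int_\sigma^\infty\idc{v<T}\frac{L^\cK_v}{L^\cK_\sigma}\,dA_v\Bigm|\cB_\sigma\Big\}\le D\quad\text{a.s.\ on }\{\sigma<\infty\}
\end{equation}
for every $\cK$ and every stopping time $\sigma$. Any stopping time smaller than an admissible one is admissible.

\begin{lemma}\label{restart}
If $J(T)\le D$, then $T$ is $(0,D)$-admissible. If $T$ is $(s,D)$-admissible, then:

\textup{(a)} for every stopping time $\sigma$, the continuation of $T$ at $\sigma$ is $(S_\sigma,D)$-admissible, $P_\infty$-a.s.\ on $\{\sigma<T\}$;

\textup{(b)} $E_\infty A_T\le e^{D+1}$ and $E_\infty A_T\le4E_\infty\{A_T\wedge e^D\}$. In particular, $T<\infty$ $P_\infty$-a.s.
\end{lemma}

We next measure what a single sensor can learn. Work under $P^s_\bt$ with $\tau_i=0$, and let $k_t\in\{1,\dots,N\}$ be the number of changes up to time $t$. Then $dS_t=-k_tS_t\,dt+\sum_jdw^{(j)}_t$, so the mean $\bar S_t$ and the variance $q_t$ of $S_t$ satisfy
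\begin{equation}\label{moments}
|s|e^{-Nt}\le|\bar S_t|\le|s|e^{-t},\qquad\tfrac12(1-e^{-2Nt})\le q_t\le\tfrac N2.
\end{equation}
Let $\cE(t)=\frac12\int_0^t(\bar S_v^2+q_v)\,dv$ be the mean of $A_t$. Let $\Lambda_t$ be the log-likelihood ratio of $P^s_\bt$ to $P_\infty$ on $\cG^{(i)}_t$, and let $I(t)$ be its mean. Define
\begin{equation}\label{rho}
\rho=\rho_N=\begin{cases}0,&N\text{ even},\\[2pt]\dfrac{\big(N+1-\sqrt{(N+1)^2-4}\,\big)^2}{4N},&N\text{ odd},\end{cases}
\qquad\theta_N=1-\frac{N\wedge4}4(1-2\rho_N).
\end{equation}

\begin{lemma}\label{local}
For all $t$, all $s$ and all $\bt$ with $\tau_i=0$:

\textup{(a)} $\frac12\int_0^t\bar S_v^2\,dv\le I(t)\le\cE(t)$ and $I(t)\ge\rho\,\cE(t)-C$;

\textup{(b)} if $|s|\le1$ and $k_v=\lceil N/2\rceil$ for all $v$, then $I(t)\le\rho\,\cE(t)+C$;

\textup{(c)} $\operatorname{Var}A_t\le C\cE(t)$ and $\operatorname{Var}\Lambda_t\le CI(t)$.
\end{lemma}

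For even $N$, part (b) says that $I(t)$ stays bounded although $\cE(t)\to\infty$.

\section{One-shot and $M$-round stopping rules}

In this section we bound $E_\infty A_T$ from above in terms of the delay. The first lemma converts a requirement on the sum $S$ into requirements on the individual sensors.

\begin{lemma}\label{safe}
Let $T=\min_iT_i$ be one-shot, let the offset be $s$, and suppose that
\[
P_\infty(T\le t+\ell\mid\cB_t)\ge Np\quad\text{a.s.\ on }\{T>t,\ |S_t|<\delta\}.
\]
Then there are closed, possibly empty, sets $B_1,\dots,B_N\subset\mathbb R$ such that $|s+\sum_ix_i|\ge\delta$ whenever all $x_i\in B_i$, and
\[
P_\infty(T_i\le t+\ell\mid\cG^{(i)}_t)\ge p\quad\text{a.s.\ on }\{T_i>t,\ Z^{(i)}_t\notin B_i\}.
\]
\end{lemma}

\begin{proof}
Let $F_i=\{T_i>t,\ P_\infty(T_i\le t+\ell\mid\cG^{(i)}_t)<p\}$, and let $B_i$ be the support of the measure $P_\infty(F_i,\,Z^{(i)}_t\in\cdot\,)$. The second assertion is immediate. Suppose that $x_i\in B_i$ and $|s+\sum_i x_i|<\delta$. By independence, $\bigcap_iF_i\cap\{|S_t|<\delta\}$ has positive probability. On this event a union bound gives $P_\infty(T\le t+\ell\mid\cB_t)<Np$, a contradiction.
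\end{proof}

With $C$ sufficiently large, define a length $a_D$ by
\begin{equation}\label{aD}
a_D^2=CD\quad(N\text{ even}),\qquad a_D^2=\exp(\rho D+CD^{3/4})\quad(N\text{ odd}).
\end{equation}

\begin{proposition}\label{zero}
Every $(0,D)$-admissible one-shot rule satisfies $P_\infty(T\le a_D^2/2)\ge1/(2N)$.
\end{proposition}

\begin{proof}
\emph{Step 1.} First let $T$ be one-shot and $(s,D)$-admissible with $|s|\le1$. Let $Q$ be the law under which $\lceil N/2\rceil$ sensors change at time $0$ and the others never do. Put $\epsilon=1$ for even $N$ and $\epsilon=D^{-1/4}$ for odd $N$. Define $\ell$ by $\frac12\int_0^\ell q_v\,dv=(1+2\epsilon)D$. Then $\ell\le CD$, $\ell$ does not depend on $s$, and $0\le\cE(\ell)-(1+2\epsilon)D\le\frac14$.

Since $E_QA_T\le D$, Markov's inequality and Lemma \ref{local}(c) give
\[
Q(A_T\ge(1+\epsilon)D)\le1-\frac\epsilon2,\qquad Q(A_\ell<(1+\epsilon)D)\le\frac C{\epsilon^2D}\le\frac\epsilon6.
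\]
Hence $Q(T\le\ell)\ge\epsilon/3$, and some $F=\{T_i\le\ell\}$ has $Q(F)\ge\epsilon/(3N)$. If sensor $i$ does not change, then $P_\infty(F)=Q(F)$. Otherwise take $x=I(\ell)+C\sqrt{I(\ell)/\epsilon}$. By Chebyshev's inequality,
\[
P_\infty(F)\ge e^{-x}\big(Q(F)-Q(\Lambda_\ell>x)\big)\ge e^{-x}\frac\epsilon{6N}.
\]
Lemma \ref{local}(b) now yields $P_\infty(T\le\ell)\ge Np$, with $p=c$ for even $N$ and $p=\exp(-\rho D-CD^{3/4})$ for odd $N$.

\emph{Step 2.} Now let $s=0$. By Step 1 and Lemma \ref{restart}(a), Lemma \ref{safe} applies at each time $j\ell$ with $\delta=1$. Call the resulting sets $B_{i,j}$. Since $N\ge2$, there is a Gaussian vector whose coordinates sum to zero and each have the law of $Z^{(i)}_{j\ell}$. It never lies in $\prod_iB_{i,j}$. With $n=\lceil1/p\rceil$, it follows for $0\le j<n$ that
\[
1\le\sum_iP_\infty(Z^{(i)}_{j\ell}\notin B_{i,j})\le\sum_i\Big[P_\infty(T_i\le n\ell)+\frac1pP_\infty\big(j\ell<T_i\le(j+1)\ell\big)\Big].
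\]
Summing over $j$ gives $n\le2nN\,P_\infty(T\le n\ell)$. Finally $n\ell\le a_D^2/2$ if the constant in \eqref{aD} is large enough.
\end{proof}

The next step finds the survival exponent. Let $\xi$ be standard normal, and let $\|\cdot\|_1$ and $\|\cdot\|_2$ be norms with respect to its law. The Pr\'ekopa--Leindler inequality \cite{Pre}, together with the log-concavity of the normal density, gives the following for nonnegative Borel functions:
\begin{equation}\label{PL}
\prod_ih_i(y_i)\le h\Big(\frac1N\sum_iy_i\Big)^N\ \text{for all }y\in\mathbb R^N\quad\Longrightarrow\quad\prod_iEh_i(\xi)\le(Eh(\xi))^N.
\end{equation}
It will reduce the $N$ sensors to the following scalar recursion.

\begin{lemma}\label{recursion}
Let $0<\beta<1$, $n\ge1$ and $\lambda=\pm n^{-1/2}$. Put $f_0(x)=e^{\lambda x}$ and
\[
f_{j+1}(x)=\begin{cases}\beta\|f_j(x+\xi)\|_2,&|x|\le1/N,\\ \|f_j(x+\xi)\|_1,&|x|>1/N.\end{cases}
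\]
Then $f_n(x)\le Cn^{-1/2}$ for $|x|\le1/N$, where $C$ depends only on $N$ and $\beta$.
\end{lemma}

\begin{proposition}\label{tail}
Let $T$ be one-shot and $(s,D)$-admissible, and let $a\ge\max\{a_D,|s|\}$. Then
\[
P_\infty\Big(\max\Big\{\sqrt T,\ \sup_{t\le T}|S_t|\Big\}>ay\Big)\le Cy^{-N},\qquad y\ge1.
\]
\end{proposition}

\begin{proof}
From $|S_t|<2a$, the process $S$ reaches zero within time $a^2/2$ with probability at least $c$. If $T$ has not occurred by then, Proposition \ref{zero} applies to its continuation. So there is $p\in(0,1)$, depending only on $N$, such that
\[
P_\infty(T\le t+a^2\mid\cB_t)\ge Np\quad\text{a.s.\ on }\{T>t,\ |S_t|<2a\}.
\]
This is the only consequence of admissibility that we need, so we may rescale to $a=1$ and $|s|\le1$. Let $B_{i,j}$ be the sets of Lemma \ref{safe} for $t=j$, $\ell=1$ and $\delta=2$.

Fix $n\ge1$ and $\lambda=\pm n^{-1/2}$. Put $g_{i,n}(x)=e^{\lambda(x+s/N)}$ and, for $j<n$,
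\[
g_{i,j}(x)=\begin{cases}\|g_{i,j+1}(x+\xi)\|_1,&x\in B_{i,j},\\ \min\big\{\|g_{i,j+1}(x+\xi)\|_1,\ \sqrt{1-p}\,\|g_{i,j+1}(x+\xi)\|_2\big\},&x\notin B_{i,j}.\end{cases}
\]
By Lemma \ref{safe} and the Cauchy--Schwarz inequality, $\idc{T_i>j}g_{i,j}(Z^{(i)}_j)$ is a supermartingale in $j$. By independence,
\begin{equation}\label{product}
E_\infty\{e^{\lambda S_n};\,T>n\}\le\prod_ig_{i,0}(0).
\end{equation}
Take $\beta=(1-p)^{1/(2N)}$ in Lemma \ref{recursion} and write $\bar x=(s+\sum_ix_i)/N$. We claim that
\begin{equation}\label{induct}
\prod_ig_{i,j}(x_i)\le f_{n-j}(\bar x)^N\qquad\text{for all }x\in\mathbb R^N.
\end{equation}
Equality holds for $j=n$. Assume \eqref{induct} for $j+1$. If $|\bar x|>1/N$, bound each factor by its $L^1$ norm and apply \eqref{PL}. If $|\bar x|\le1/N$, then some $x_i$ lies outside $B_{i,j}$. Applying \eqref{PL} to the squares gives
\[
\prod_ig_{i,j}(x_i)\le\sqrt{1-p}\,\prod_i\|g_{i,j+1}(x_i+\xi)\|_2\le\beta^N\|f_{n-j-1}(\bar x+\xi)\|_2^N.
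\]
This proves \eqref{induct}. Together with \eqref{product} and Lemma \ref{recursion}, it gives
\begin{equation}\label{exp}
E_\infty\{e^{\pm S_n/\sqrt n};\,T>n\}\le Cn^{-N/2}.
\end{equation}

In particular $P_\infty(T>y^2)\le Cy^{-N}$. Doob's inequality and \eqref{exp} also give
\[
P_\infty\Big(T>n,\ \sup_{n\le t\le2n}|S_t|>y\Big)\le Cn^{-N/2}e^{-y/\sqrt n}.
\]
The sum of these bounds over the powers of two $n\le y^2$ is at most $Cy^{-N}$. The interval $[0,1]$ contributes only a Gaussian tail.
\end{proof}

We can now treat several rounds.

\begin{proposition}\label{lower}
Every $M$-round rule with $J(T)\le D$ satisfies
\begin{align}
E_\infty A_T&\le\Big(\frac C{N-\alpha}\Big)^Ma_D^\alpha\,e^{(1-\alpha/4)D}\qquad\text{for }0<\alpha\le4,\ \alpha<N,\label{LB1}\\
E_\infty A_T&\le CMa_D\,e^{3D/4}.\label{LB2}
\end{align}
\end{proposition}

\begin{proof}
Each $\sigma_m$ is $(0,D)$-admissible. Put $Y_0=a_D$ and
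\[
Y_m=\max\Big\{Y_{m-1},\ \sqrt{\sigma_m-\sigma_{m-1}},\ \sup_{t\le\sigma_m}|S_t|\Big\}.
\]
Apply Proposition \ref{tail} to the continuation of $\sigma_m$ at $\sigma_{m-1}$ with $a=Y_{m-1}$. Integrating the tail gives
\[
E_\infty\{Y_m^\alpha\mid\cB_{\sigma_{m-1}}\}\le\frac C{N-\alpha}\,Y_{m-1}^\alpha.
\]
Since $A_T\le MY_M^4$, we have $A_T\wedge e^D\le MY_M^\alpha e^{(1-\alpha/4)D}$. Lemma \ref{restart}(b) yields \eqref{LB1}, after the factor $4M$ is absorbed into the $M$th power.

For \eqref{LB2}, let $\mathfrak l$ be the local time of $S$ at zero, so that $|S|-\mathfrak l$ is a martingale. Fix a round. Let $\zeta_1$ be the first zero of $S$ from its start on, and let $\zeta_{j+1}$ be the first zero from $\zeta_j+a_D^2$ on. By Proposition \ref{zero}, the round is still running at $\zeta_j$ with probability at most $(1-\frac1{2N})^{j-1}$. The local time gained on $[\zeta_j,\zeta_{j+1}]$ has conditional mean at most $\sqrt N a_D$. Summing over $j$ and over the rounds gives $E_\infty\mathfrak l_T\le CMa_D$.

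Let $\kappa$ be the first time that $|S|=R:=e^{D/4}$. Then $E_\infty|S_{T\wedge\kappa}|\le CMa_D$, and \eqref{fourth} gives
\[
E_\infty\{A_T\wedge e^D\}\le E_\infty A_{T\wedge\kappa}+e^DP_\infty(\kappa\le T)\le CMa_D\big(R^3+e^D/R\big).
\]
Lemma \ref{restart}(b) completes the proof.
\end{proof}

\section{Asymptotic analysis of two stopping rules}

We now construct rules that match Proposition \ref{lower}. In this section $D$ is a large integer and $b=\sqrt{5ND}$.

A \emph{scenario} for sensor $i$ is a pair $\vartheta=(s,\bt)$ with $|s|\le e^D$ and $\tau_i=0$. Let $\ell_\vartheta$ solve $\cE(\ell_\vartheta)=D$, and put $I_\vartheta=I(\ell_\vartheta)$. By \eqref{moments}, $\frac12\int_0^1\bar S_v^2\,dv\ge s^2/(5N)$. Treating the cases $\ell_\vartheta\le1$ and $\ell_\vartheta>1$ separately, we get from Lemma \ref{local}(a) that
\begin{equation}\label{Itheta}
I_\vartheta\ge\min\{D-N/4,\ s^2/(5N)\},\qquad I_\vartheta\ge\rho D-C.
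\end{equation}

\begin{lemma}\label{bank}
For each $i$ and $h\in\mathbb R$ there is a list of at most $D^C$ tests $(\ell,F,F^*)$, with $0<\ell\le5D$, $F\in\cG^{(i)}_\ell$ and $F^*\in\cB_\ell$, such that
\[
P_\infty(F)\le e^{-h+D^{3/4}},\qquad P_\infty(F^*)\le e^{-D+D^{3/4}}.
\]
For every scenario with $I_\vartheta\ge h$, some test in the list has $\cE(\ell)\le D+1$ and $P^s_\bt(F\cap F^*)\ge1-CD^{-1/2}$.
\end{lemma}

The lists of all the sensors form the \emph{bank of level $h$}. To \emph{launch} it at time $t$ is to apply its tests to the increments after $t$. A test \emph{fires} at $t+\ell$ if $F$ occurs, which its sensor can see alone. It is \emph{confirmed} if $F^*$ also occurs, which can be checked at an exchange. Under $P_\infty$, one launch produces on average at most $e^{-h+2D^{3/4}}$ firings. We use three banks, whose ranges follow from \eqref{Itheta}.
\begin{center}
\begin{tabular}{l|l|l}
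bank&level $h$&scenarios covered\\\hline
fast&$D-N/4$&$|s|\ge b$\\
medium&$D/(20N)$&$|s|\ge\sqrt D/2$\\
slow&$\rho D-C$&all
\end{tabular}
\end{center}

\medskip\noindent\textbf{Rule A.} Put $t_0=D/N$ for even $N$ and $t_0=e^{\rho D-4D^{3/4}}$ for odd $N$. Choose $t_1\in[t_0,e^{D/2-2D^{3/4}}]$ and put $R=D\lceil\sqrt{t_1}\,\rceil$.
\begin{itemize}
\item The fast bank is launched at all multiples of $R^{-2}$. At the multiples of $1/D$ in $[0,t_0]$, the medium bank is launched if $N$ is even, and the slow bank if $N$ is odd.
\item Round $1$ ends at the first $t\ge t_0$ at which some $Z^{(i)}_t\le b$. For $m\ge1$, round $m+1$ ends when some $Z^{(i)}$ has fallen by $x_m=S_{\sigma_m}/N-b$ from its value at $\sigma_m$.
\item The alarm is raised as soon as a test fires, some $|Z^{(i)}|$ reaches $R$, time reaches $t_1$, or round $M$ ends. It is also raised at $t_0$ if some $Z^{(i)}_{t_0}\le b$.
\end{itemize}
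By construction, $S_t\ge Nb$ for $t_0\le t<T$.

\medskip\noindent\textbf{Rule B.} Assume $M\ge e^{6D^{3/4}}$, and put
\[
a=2be^{\rho D/2},\qquad R=D\lceil e^{D/4-D^{3/4}}\rceil,\qquad R_1=\min\{R,\ Mae^{-5D^{3/4}}\},\qquad t_1=DR^2.
\]
\begin{itemize}
\item Let $\eta_0=0$ and $x_j=\max\{|S_{\eta_j}|,a\}$. An exchange is held at $\eta_{j+1}$, the first time some $Z^{(i)}$ has moved by $x_j/(2N)$ from its value at $\eta_j$. Let $\zeta'$ be the first $\eta_j$ with $|S_{\eta_j}|\ge R_1$. Let $\zeta$ be the first $\eta_j\ge\zeta'$ with $|S_{\eta_j}|\notin(a,R)$.
\item The fast bank is launched at all multiples of $R^{-2}$. The slow bank is launched at the multiples of $1/D$ in those intervals $[\eta_j,\eta_{j+1})$ with $\eta_j<\zeta$ and $|S_{\eta_j}|\le a$. Each firing of a slow test triggers an exchange.
\item The alarm is raised at $\zeta\wedge t_1$, or earlier if a fast test fires, a slow test is confirmed, or the $M$th exchange occurs.
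\end{itemize}
On $[\eta_j,\eta_{j+1}]$ we have $|S-S_{\eta_j}|\le x_j/2$. Hence $|S|\le2R$ up to $\zeta$. Also, the slow bank is launched at every multiple $t<\zeta$ of $1/D$ with $|S_t|<b$, because $a\ge2b$.

Both rules are $M$-round rules.

\begin{proposition}\label{delay}
Rules A and B satisfy $J(T)\le D+C\sqrt D$.
\end{proposition}

\begin{proof}
Fix $\bt$ and a stopping time $\sigma\ge\tilde\tau$. On $\{T>\sigma\}$ we define a \emph{stage} beginning at $\sigma$. Let $t\ge\sigma$ be the first multiple of $R^{-2}$ that either is a multiple of $1/D$ or has $|S_t|\ge b$. Note that $D$ divides $R^2$. Since $|S|\le NR$ before $T$, reaching the first grid point costs energy at most $N^2/2$. At most $R^2/D$ grid steps follow. By \eqref{moments}, each has mean energy at most $(b^2+N/2)/(2R^2)$. So $A_{t\wedge T}-A_\sigma$ has conditional mean at most $C$.

Suppose that $T>t$. If a bank launched at $t$ covers the scenario $(S_t,(\bt-t)^+)$, end the stage at $t+\ell$, with $\ell$ from Lemma \ref{bank}. The only other possibility is that we are using Rule A with $N$ even, $t<t_0$ and $|S_t|<\sqrt D/2$. In that case end the stage at $t_0$. By \eqref{moments}, this costs mean energy at most $S_t^2/4+Nt_0/4\le D$. By Chebyshev's inequality, $S_{t_0}<Nb$ with probability at least $1-C/D$, and then $T\le t_0$.

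Thus a stage has conditional mean energy at most $D+C$ before $T$. It contains the alarm with conditional probability at least $1-CD^{-1/2}$. Starting at $\tilde\tau$ and repeating stages gives $J(T)\le(D+C)/(1-CD^{-1/2})$.
\end{proof}

In most cases the main contribution to $E_\infty A_T$ comes from rare paths. The next lemma lets us control the tests on those paths.

\begin{lemma}\label{weighted}
Let $H$ be a nonnegative, continuous, uniformly integrable $P_\infty$-martingale with $d\langle H\rangle_t\le N\,dt$. If $F$ depends only on the increments of $Z$ on $[t,t+5D]$, then
\[
E_\infty\{H_\infty\mathbf 1_F\mid\cB_t\}\le(H_t+D^2)P_\infty(F)+e^{-D^2}.
\]
\end{lemma}

\begin{proof}
Replace $H_\infty$ by $H_{t+5D}$, which is at most $H_t+D^2+(H_{t+5D}-H_t-D^2)^+$. The event $F$ is independent of $\cB_t$. The increment of $H$ exceeds $x$ with conditional probability at most $e^{-x^2/(10ND)}$. Integrate this bound over $x\ge D^2$.
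\end{proof}

\begin{proposition}\label{FAA}
With a suitable $t_1$, Rule A has the following properties.

\textup{(a)} If $N=2$ or $N$ is odd, and $M=1$, then $E_\infty A_T\ge\exp(\theta_ND-CD^{3/4})$.

\textup{(b)} If $N=4$ and $M$ is fixed, then $E_\infty A_T\ge c_MD^{M+2}$ for some $c_M>0$ and all large $D$.

\textup{(c)} If $N\ge4$ is even, there are $c_1,c_2>0$ such that $M=\lfloor c_1D\rfloor$ gives $E_\infty A_T\ge e^{c_2D}$.
\end{proposition}

\begin{proof}
Let the observations and tests run until $t_1$, ignoring the alarm. Let $G_i$ be the event that no test of sensor $i$ fires and that $|Z^{(i)}|<R$ on $[0,t_1]$. Put $G=\bigcap_iG_i$. The level $R$ is reached with probability at most $4Ne^{-D^2/2}$. At most $e^{2D}$ tests are launched. If $h$ is the level of the second bank, their firing probabilities sum to at most
\begin{equation}\label{fire}
(t_1R^2+1)e^{-D+N/4+2D^{3/4}}+(Dt_0+1)e^{-h+2D^{3/4}}\le e^{-D^{3/4}}.
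\end{equation}

(a) For odd $N\ge5$ take $t_1=t_0$. Then $P_\infty(G)\to1$ and $T=t_0$ on $G$. By \eqref{fourth}, $E_\infty A_T\ge ct_0^2$, as required.

For $N\le3$ take $t_1=e^{D/2-2D^{3/4}}$. Fix $i$, and put
\[
\kappa=\inf\{t\ge t_0:Z^{(i)}_t\le b\},\qquad H_t=E_\infty\{(Z^{(i)}_{t_1\wedge\kappa}-b)^+\mid\cB_t\}.
\]
For $t\ge t_0$ we have $H_t=(Z^{(i)}_{t\wedge t_1\wedge\kappa}-b)^+$. For $t<t_0$, $H_t$ is a $1$-Lipschitz function of $Z^{(i)}_t$. So $d\langle H\rangle_t\le dt$ and $E_\infty H_\infty^2\le2t_1$. Since $b^2\le Ct_0$, also $H_0\ge c\sqrt{t_0}\ge1$. Apply Lemma \ref{weighted} and \eqref{fire} to the tests, and the Cauchy--Schwarz inequality to the event that $R$ is reached. This gives $E_\infty\{H_\infty;G_i^c\}\le H_0/2$.

Put $z=\frac14\sqrt{t_1-t_0}$. The reflection principle gives $P_\infty(H_\infty>0)\le H_0/\sqrt{t_1-t_0}$, so $E_\infty\{H_\infty;H_\infty<z\}\le H_0/4$. Since $H_\infty\le R$ on $G_i$, we obtain
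\[
P_\infty(G_i,\ H_\infty\ge z)\ge\frac{H_0}{4R}.
\]
These $N$ events are independent. On their intersection $T=t_1$ and $S_T\ge z$. By \eqref{fourth},
\[
E_\infty A_T\ge cD^{-N}t_1^2\,(t_0/t_1)^{N/2}\ge\exp(\theta_ND-CD^{3/4}).
\]

For (b) and (c) take $t_1=e^{D/4}$. The left side of \eqref{fire} then shows that $P_\infty(G^c)\le e^{-D/(25N)}$. Let the rounds also run regardless of the alarm. Put $x_0=\sqrt{t_0}$, and count the duration of round $1$ from $t_0$. With probability at least $c$, all $Z^{(i)}_{t_0}-b$ lie in $[x_0,2x_0]$; the events below include this requirement.

In round $m$, the distances of the sensors from their boundaries are independent Brownian motions started in $[x_{m-1},2x_{m-1}]$. The round ends when one of them vanishes, and $x_m$ is their average at that time. For $y\ge1$, the conditional probability of the event
\begin{equation}\label{round}
\{\text{round $m$ lasts at most }2y^2x_{m-1}^2,\quad y\le x_m/x_{m-1}<2y\}
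\end{equation}
is at least $cy^{-N}$. To see this, scale to $x_{m-1}=1$ and use the reflection principle. The first motion hits zero for the first time in $[y^2,2y^2]$ with probability at least $c/y$. At any given time in that interval, each other motion has avoided zero and lies in $\frac N{N-1}[y,2y)$ with probability at least $c/y$.

(b) Let $n=\lfloor D/(600M)\rfloor$. For $\mathbf n\in\{0,\dots,n\}^M$, let $F_{\mathbf n}$ be the event that \eqref{round} holds with $y=2^{n_m}$ for every $m$. Write $|\mathbf n|=\sum_m n_m$. These events are disjoint, and for large $D$,
\[
P_\infty(F_{\mathbf n})\ge c^{M+1}16^{-|\mathbf n|}\ge c^{M+1}e^{-D/200}\ge2P_\infty(G^c).
\]
On $F_{\mathbf n}$, round $M$ ends by time $t_0(1+2M\,4^{M(n+1)})<t_1$. Hence $S_T\ge x_M\ge2^{|\mathbf n|}x_0$ on $F_{\mathbf n}\cap G$. Summing over $\mathbf n$ gives $E_\infty S_T^4\ge\frac12c^{M+1}t_0^2(n+1)^M$, and \eqref{fourth} proves (b).

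(c) For $m\ge2$, let $\chi_m=x_m/x_{m-1}$ and let $\delta_mx_{m-1}^2$ be the duration of round $m$. By scaling, the pairs $(\chi_m,\delta_m)$ are independent and identically distributed. The tail of $\delta_m$ is $O(t^{-N/2})$, so $E\delta_m<\infty$ and $E\chi_m^2=1+E\delta_m/N>1$. Hence there is $y>1$ with
\[
\lambda:=E\{\chi_m^4;\ \chi_m\le y,\ \delta_m\le y^2\}>1.
\]
Let $F$ be the event that round $1$ satisfies \eqref{round} with $1$ in place of $y$, and that $\chi_m\le y$ and $\delta_m\le y^2$ for $2\le m\le M$. On $F$ we have $x_M\le2y^Mx_0$, and round $M$ ends by time $CMy^{2M}t_0$. This time is less than $t_1$ if $c_1$ is small. Therefore
\[
E_\infty S_T^4\ge E_\infty\{x_M^4;F\cap G\}\ge t_0^2\big(c\lambda^{M-1}-16y^{4M}e^{-D/(25N)}\big).
\]
For small $c_1$ the subtracted term tends to zero, which proves (c).
\end{proof}

\begin{proposition}\label{FAB}
Rule B satisfies $E_\infty A_T\ge e^{-CD^{3/4}}\min\{e^D,\ Me^{(3+2\rho)D/4}\}$.
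\end{proposition}

\begin{proof}
Let the protocol run until $\zeta$, ignoring earlier alarms. The process $S$ is bounded by $2R$ until $\zeta$ and keeps its sign on $[\zeta',\zeta]$. Hence
\begin{equation}\label{zeta}
E_\infty|S_\zeta|=E_\infty|S_{\zeta'}|\le2R_1,\qquad NE_\infty\zeta=E_\infty S_\zeta^2\le4RR_1.
\end{equation}
Put $H_t=R_1$ for $t\le\zeta'$, and $H_t=R_1S_{t\wedge\zeta}/S_{\zeta'}$ afterwards. This martingale satisfies the hypotheses of Lemma \ref{weighted}, and $H_\infty\le|S_\zeta|\le2R$. Let $\hat P$ be the probability with density $H_\infty/R_1$ with respect to $P_\infty$. We claim that
\begin{equation}\label{good}
\hat P(T=\zeta,\ |S_\zeta|\ge R)\to1\qquad\text{as }D\to\infty,
\end{equation}
uniformly in $M$. Given this, the event has $P_\infty$-probability at least $R_1/(4R)$. Then \eqref{fourth} gives $E_\infty A_T\ge cR^3R_1$, which implies the proposition.

First, $\hat P(|S_\zeta|\le a)\le a/R_1\to0$. By \eqref{zeta}, $\hat P(\zeta\ge t_1)\le CR^2/t_1\to0$. Next consider the events $F$ of the fast bank and $F^*$ of the slow bank at all possible launch times up to $t_1$. There are at most $e^{2D}$ of them. Their $P_\infty$-probabilities sum to at most $CDR^4e^{-D+2D^{3/4}}\le e^{-D^{3/4}}$. By Lemma \ref{weighted}, with $\hat P$-probability tending to one none of them occurs.

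It remains to count the exchanges. Let $\phi$ be even with $\phi(0)=0$ and $\phi''(x)=1/(a+|x|)$. Then $\phi(x)\le D|x|$ for $|x|\le2R$. The interval $[\eta_j,\eta_{j+1}]$ has conditional mean length equal to a constant times $x_j^2$, and $\phi''(S)\ge2/(5x_j)$ on it. It\^o's formula and \eqref{zeta} give
\begin{equation}\label{count}
E_\infty\sum_{j:\,\eta_j<\zeta}x_j\le CE_\infty\phi(S_\zeta)\le CDR_1.
\end{equation}
Since $H_{\eta_j}/R_1\le x_j/a$, the number of $j$ with $\eta_j<\zeta$ has $\hat P$-mean at most $CDR_1/a$.

All slow launches take place before $\zeta'$, where $H=R_1$. By \eqref{count}, their mean number is at most $(CDR_1/a)(1+CDa^2)$. By Lemma \ref{weighted}, each produces on average at most $Ce^{-\rho D+2D^{3/4}}$ firings under $\hat P$. Since $a^2=20NDe^{\rho D}$, the total number of exchanges has $\hat P$-mean at most $D^Ce^{2D^{3/4}}R_1/a=o(M)$. Markov's inequality completes the proof of \eqref{good}.
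\end{proof}

\section{Asymptotically optimal delay of $M$-round rules}

We now compare the bounds of \S3 and \S4. Both theorems concern the system \eqref{model} with $r>0$ and fixed $N\ge2$, under the criterion \eqref{J}, as $\gamma\to\infty$. By Lemma \ref{restart}(b), a rule with $E_\infty A_T\ge\gamma$ has
\begin{equation}\label{central}
J(T)\ge\log\gamma-1.
\end{equation}
So Proposition \ref{lower} applies with $D=J(T)$ whenever this is finite and $\gamma$ is large. Recall also that $\log a_D=\rho D/2+O(D^{3/4})$.

\subsection{Few rounds}

\begin{theorem}\label{main}
\textup{(a)} If $1\le M=o(\log\gamma)$, then $\log\gamma/\cD_N(\gamma,M)\to\theta_N$. Here $\theta_2=\frac12$, $\theta_3=(15-8\sqrt3)/4$, and $\theta_N=2\rho_N$ for $N\ge4$.

\textup{(b)} For each fixed $M\ge1$, with constants depending on $N$ and $M$,
\[
\cD_4(\gamma,M)\asymp\gamma^{1/(M+2)},\qquad\cD_N(\gamma,M)\asymp\sqrt\gamma\quad\text{for even }N\ge6.
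\]

\textup{(c)} Let $N\ge4$ be even. There is $K$ such that $\cD_N(\gamma,\lceil K\log\gamma\rceil)\le K\log\gamma$ for large $\gamma$. Conversely, $\cD_N(\gamma,M)=O(\log\gamma)$ implies $\liminf M/\log\gamma>0$.
\end{theorem}

\begin{proof}
(a) For fixed $0<\alpha<N\wedge4$, the bound \eqref{LB1} gives
\begin{equation}\label{logform}
\log\gamma\le C_\alpha M+\Big(1-\frac\alpha4(1-2\rho)\Big)D+CD^{3/4}.
\end{equation}
Letting $\gamma\to\infty$ and then $\alpha\uparrow N\wedge4$ shows that the upper limit of $\log\gamma/\cD_N$ is at most $\theta_N$. This settles the case $\theta_N=0$. Otherwise use Rule A with one round and $D=\lceil(1+\epsilon)\theta_N^{-1}\log\gamma\rceil$. Apply Propositions \ref{delay} and \ref{FAA}(a), and let $\epsilon\downarrow0$.

(b) For $N=4$, take $\alpha=4-1/D$ in \eqref{LB1}. This gives $\gamma\le C^{M+1}D^{M+2}$, which is matched by Propositions \ref{delay} and \ref{FAA}(b). For even $N\ge6$, take $\alpha=4$ to get $\gamma\le C^{M+1}D^2$. To match this, stop at time $R^2$ or when some $|Z^{(i)}|$ reaches $R$, whichever comes first. By \eqref{moments} this one-shot rule has $J(T)\le CR^2$. By scaling it has $E_\infty A_T=cR^4$.

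(c) The first assertion follows from Propositions \ref{delay} and \ref{FAA}(c) with $D=\lceil c_2^{-1}\log\gamma\rceil$. For the converse, suppose that $D\le K\log\gamma$. Choose $\alpha<4$ with $(1-\alpha/4)K\le\frac12$ in \eqref{logform}. Since $\rho=0$, we get $C_\alpha M\ge(\frac12-o(1))\log\gamma$.
\end{proof}

The rule that attains the order $\sqrt\gamma$ uses no likelihood ratio. Thus, for even $N\ge6$, no protocol with a bounded number of messages beats a timer with a range check by more than a constant factor.

\subsection{Polynomially many rounds}

\begin{theorem}\label{poly}
If $\log M/\log\gamma\to\mu\in(0,\infty)$, then
\[
\frac{\cD_N(\gamma,M)}{\log\gamma}\longrightarrow\max\Big\{1,\ \frac{4(1-\mu)}{3+2\rho_N}\Big\}.
\]
In particular, $\cD_N(\gamma,M)\sim\log\gamma$ if and only if $\mu\ge\frac14-\frac12\rho_N$.
\end{theorem}

\begin{proof}
Denote the claimed limit by $d$. By \eqref{LB2},
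\[
\log\gamma\le\log M+\frac{3+2\rho}4D+CD^{3/4}.
\]
Together with \eqref{central}, this shows that the lower limit is at least $d$. For the upper limit, use Rule B with $D=\lceil(1+\epsilon)d\log\gamma\rceil$. The condition $M\ge e^{6D^{3/4}}$ holds for large $\gamma$ because $\mu>0$. Proposition \ref{FAB} gives $E_\infty A_T\ge\gamma$ for large $\gamma$, and Proposition \ref{delay} gives $J(T)\le(1+o(1))D$. Let $\epsilon\downarrow0$.
\end{proof}

\section{Conclusion}

For uncoupled sensors, the $N$-CUSUM rule is both nearly optimal and silent until the alarm. The first property extends to coupled systems \cite{ZHSP}. Theorems \ref{main} and \ref{poly} show that, already in the linear example \eqref{model}, no rule has both. Even first-order optimality requires a number of exchanges that is a power of $\gamma$. The lower bounds use only changes that strike one subset of the sensors simultaneously, while the rules of \S4 protect against arbitrary change points.

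We have not determined the constants in Theorem \ref{main}(b), or the leading constant of the delay when $M$ is of order $\log\gamma$. Unequal signal strengths and other couplings are not covered.

\appendix
\section*{Proof of Lemma \ref{restart}}

Suppose that \eqref{adm} holds for all rational constants $\sigma$. By summation it holds for stopping times with dyadic values. A general $\sigma$ is a decreasing limit of such times, and $L^\cK$ is continuous and positive. Fatou's lemma, applied on each event of $\cB_\sigma$, then gives \eqref{adm} for $\sigma$.

For constant $\sigma$, Fubini's theorem identifies the left side of \eqref{adm} with the conditional delay when exactly the sensors of $\cK$ change, all at time $\sigma$. So $J(T)\le D$ implies admissibility. Applying \eqref{adm} at the countably many times $\sigma+q$, with $q\ge0$ rational, proves (a).

The first inequality of (b) is a weak form of the theorem of Moustakides \cite{Mou}, and we recall the argument. Put $L=e^{u_1}$, $U_t=-\min_{v\le t}u_1(v)$ and $y=u_1+U$. By monotone convergence we may assume that $T$ is bounded and that $S$ and $y$ are bounded on $[0,T]$. With $z=E_\infty e^{y_T}$, It\^o's formula gives
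\[
E_\infty A_T\le E_\infty U_T=z-1,\qquad E_\infty\int_0^Te^{y_v}\,dA_v=E_\infty\{(y_T-1)e^{y_T}\}+1.
\]
By Jensen's inequality, the last quantity is at least $z\log z-z$. If $\eta_x$ is the first time that $U$ reaches $x$, then $L_{\eta_x}=e^{-x}$, and so
\[
e^{y_v}=L_v+\int_0^\infty\idc{\eta_x\le v}\frac{L_v}{L_{\eta_x}}\,dx.
\]
Using \eqref{adm} at $0$ and at each $\eta_x$, we obtain
\[
z\log z-z\le D\Big(1+\int_0^\infty P_\infty(\eta_x<T)\,dx\Big)\le Dz.
\]
Hence $E_\infty A_T\le z\le e^{D+1}$. Since $A_\infty=\infty$ a.s., $T$ is finite a.s.

Finally, apply this bound to the continuation of $T$ at the first time $\sigma$ with $A_\sigma=e^D$. It gives $E_\infty(A_T-e^D)^+\le e^{D+1}P_\infty(T>\sigma)\le e\,E_\infty\{A_T\wedge e^D\}$. \qed

\section*{Proof of Lemma \ref{local}}

Let $\hat S_t$ and $\pi_t$ be the conditional mean and variance of $S_t$ given $\cG^{(i)}_t$. The Kalman--Bucy equations with correlated noises \cite[Theorem 10.3]{LS} read
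\[
d\hat S_t=-k_t\hat S_t\,dt+(1-\pi_t)\,d\bar w_t,\qquad\pi_t'=-2k_t\pi_t+N-(1-\pi_t)^2,
\]
with $\hat S_0=s$ and $\pi_0=0$. Here $\bar w_t=Z^{(i)}_t+\int_0^t\hat S_v\,dv$ is a Brownian motion. Since $\hat S$ is an affine functional of the past of $Z^{(i)}$, Girsanov's theorem gives
\begin{equation}\label{Lambda}
\Lambda_t=-\int_0^t\hat S_v\,d\bar w_v+\frac12\int_0^t\hat S_v^2\,dv,\qquad I(t)=\frac12\int_0^t(\bar S_v^2+\hat q_v)\,dv,
\end{equation}
where $\hat q=q-\pi\in[0,q]$ is the variance of $\hat S$. This proves the first two inequalities of (a).

For constant $k$, the Riccati equation has the equilibrium $\pi^{(k)}=\sqrt{(k-1)^2+N-1}-(k-1)$, and
\[
|1-\pi^{(k)}|=\frac{|N-2k|}{k+\sqrt{(k-1)^2+N-1}}.
\]
The denominator increases with $k$ and is less than $2N$. For odd $N$ it is at least $N$ at $k=(N+1)/2$, and the numerator is at least $3$ unless $k=(N\pm1)/2$. So for either parity the minimum is attained at $k=\lceil N/2\rceil$, where $(1-\pi^{(k)})^2=N\rho$.

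On an interval where $k_t=k$,
\[
(\pi-\pi^{(k)})'=-(\pi-\pi^{(k)})\big(\pi+\pi^{(k)}+2(k-1)\big),
\]
and the last factor is at least $1$. There are at most $N$ such intervals, and $0\le\pi\le N/2$. Hence $\int_0^\infty|\pi_t-\pi^{(k_t)}|\,dt\le C$. The function $\Delta=\hat q-\rho q$ therefore satisfies $\Delta_0=0$ and
\[
\Delta_t'=-2k_t\Delta_t+\big[(1-\pi^{(k_t)})^2-N\rho\big]+\varepsilon_t,\qquad\int_0^\infty|\varepsilon_t|\,dt\le C.
\]
The bracket is nonnegative, and it vanishes when $k_t=\lceil N/2\rceil$. As $k_t\ge1$, the term $\varepsilon$ changes $\int_0^t\Delta_v\,dv$ by at most $C$. Since
\[
I(t)-\rho\,\cE(t)=\frac12\int_0^t\big((1-\rho)\bar S_v^2+\Delta_v\big)\,dv,
\]
the rest of (a) follows, and so does (b) by \eqref{moments}.

For (c), let $X$ be $S$ or $\hat S$. It is Gaussian, and its covariance at times $u,v$ is at most $\frac N2e^{-|u-v|}$ in absolute value. Its covariance operator $\Gamma$ on $L^2[0,t]$ thus has norm at most $N$, so
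\[
\operatorname{Var}\int_0^tX_v^2\,dv=4\langle\bar S,\Gamma\bar S\rangle+2\operatorname{tr}\Gamma^2\le4N\,E\int_0^tX_v^2\,dv.
\]
The stochastic integral in \eqref{Lambda} has variance $2I(t)$. This proves (c). \qed

\section*{Proof of Lemma \ref{recursion}}

Let $W$ be a standard Brownian motion started at $x$, and let $\nu$ be the first integer $j\ge0$ with $|W_j|\le1/N$. We first show that, for real $t\ge0$ and integers $0\le j\le n$,
\begin{equation}\label{avoid}
P(\nu>t)\le\frac{Ce^{2|x|}}{\sqrt{t+1}},\qquad E\{e^{\lambda W_j};\,\nu>j\}\le\frac{Ce^{2|x|}}{\sqrt{j+1}}.
\end{equation}
For the second bound take $t=j$ in what follows. If $t\le\max\{1,x^2\}$, both bounds are immediate, since $Ee^{\lambda W_j}\le e^{|x|+1/2}$. So assume that $t$ is larger.

Let $\mathfrak l$ be the local time of $W$ at zero, and put $\eta=P(|\xi|\le1/N)$. Apply the strong Markov property at the first zero of $W$ in $[l,l+1]$, if there is one. The local time then gained by $l+1$ has mean at most $1$, while $|W_{l+1}|\le1/N$ with probability at least $\eta$. Consequently
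\[
E\mathfrak l_\nu=\sum_{l\ge0}E\{\mathfrak l_{l+1}-\mathfrak l_l;\,\nu>l\}\le\frac1\eta\sum_{l\ge0}P(\nu=l+1)\le\frac1\eta.
\]
Let $\kappa$ be the first time that $|W|=\sqrt t$. Tanaka's formula gives $E|W_{\nu\wedge\kappa}|\le z:=|x|+1/\eta$. Hence
\[
P(\kappa\le\nu)\le z/\sqrt t,\qquad E(\nu\wedge\kappa)\le EW_{\nu\wedge\kappa}^2\le z\sqrt t,
\]
and so $P(\nu>t)\le2z/\sqrt t$. On $\{\kappa>j\}$ we have $e^{\lambda W_j}\le e$. Using the strong Markov property at $\kappa$ on the complement, we get
\[
E\{e^{\lambda W_j};\nu>j\}\le eP(\nu>j)+e^{3/2}P(\kappa\le\nu).
\]
This proves \eqref{avoid}.

Put $d_j=\sup_{|x|\le1/N}f_j(x)$. By induction $f_j(x)\le e^{\lambda x+\lambda^2j}$, so $d_j\le e^2$ for $j\le n$. Fix $\epsilon>0$ with $\beta^2<1-\epsilon$; constants may now depend on $\beta$. Iterating the recursion until time $\nu$ and using \eqref{avoid}, we obtain
\[
f_j(x)\le E\{d_{j-\nu};\,\nu\le j\}+E\{e^{\lambda W_j};\,\nu>j\}\le\max_{(1-\epsilon)j\le l\le j}d_l+\frac{Ce^{2|x|}}{\sqrt{j+1}}.
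\]
Taking $L^2$ norms gives
\[
d_{j+1}\le\beta\max_{(1-\epsilon)j\le l\le j}d_l+\frac C{\sqrt{j+1}}.
\]
Let $d^*=\max_{j\le n}\sqrt{j+1}\,d_j$, and choose $\beta'$ with $\beta/\sqrt{1-\epsilon}<\beta'<1$. For $j<n$ beyond a constant, the last display gives $\sqrt{j+2}\,d_{j+1}\le\beta'd^*+C$. The remaining terms of the maximum are at most $C$, because $d_j\le e^2$. Thus $d^*\le\beta'd^*+C$, and the lemma follows. \qed

\section*{Proof of Lemma \ref{bank}}

By \eqref{moments}, $\ell_\vartheta\le5D$. If $|s|\ge b$, then $\ell_\vartheta\le1$ and $\frac12s^2e^{-2N}\ell_\vartheta\le D$. So there is a constant $C_0$ with $\ell_\vartheta(1+|s|)^2\le C_0D^2$ for every scenario.

We divide the scenarios with $I_\vartheta\ge h$ into cells. First record the sign of $s$ and the number $z=e^{j/D^2}$, with $j\ge0$ an integer, such that $z\le1+|s|<ze^{1/D^2}$. Put $\ell^*=C_0D^2/z^2\ge\ell_\vartheta$. Then record each of $\ell_\vartheta,\tau_1\wedge\ell^*,\dots,\tau_N\wedge\ell^*$ to within $1/(Dz^2)$. This gives at most $(CD^3)^{N+2}$ cells.

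From each nonempty cell choose a scenario $\vartheta'=(s',\bt')$. Let $\Lambda'$ be its local log-likelihood ratio, and put
\[
\ell=\ell_{\vartheta'},\qquad F=\{\Lambda'_\ell\ge h-D^{3/4}\},\qquad F^*=\{u_i(\ell)\ge D-D^{3/4}\}.
\]
The bounds under $P_\infty$ follow from Markov's inequality applied to the two likelihood ratios. Under $\vartheta'$, the variable $\Lambda'_\ell$ has mean at least $h$, and $u_i(\ell)=A_\ell-\int_0^\ell S_v\,dw^{(i)}_v$ has mean $D$. Both have variance at most $CD$ by Lemma \ref{local}. Hence $P^{s'}_{\bt'}(F\cap F^*)\ge1-CD^{-1/2}$.

Let $\vartheta=(s,\bt)$ be in the same cell. By Girsanov's theorem and \eqref{moments}, the relative entropy of $P^s_\bt$ with respect to $P^{s'}_{\bt'}$ on $\cB_{\ell^*}$ is at most
\[
N\ell^*(s-s')^2+\Big(s^2+\frac N2\Big)\sum_j|\tau_j\wedge\ell^*-\tau_j'\wedge\ell^*|\le\frac CD.
\]
Pinsker's inequality gives $P^s_\bt(F\cap F^*)\ge1-CD^{-1/2}$. Finally, under $\vartheta$ we have $\cE(\ell)\le D+(s^2+N/2)/(Dz^2)\le D+1$. \qed

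\end{document}
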